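# THE LIMITS OF LIFTING IN DECISION RULE BOUNDS FOR TWO-STAGE STOCHASTIC BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yanıkoğlu and Kuhn bound stochastic bilevel programs with $d$ binary leader decisions by mixed-integer linear programs, which can be tightened by lifting the uncertain parameters. We ask what a lifting can achieve if it is designed with full knowledge of the instance. Under bounded uncertainty, a small lifting makes the upper bound arbitrarily accurate. For the lower bound, nothing substantially better than enumeration is possible in the worst case. We construct facility location problems on a tree, with integer distances $O(d^{3/2})$, on which every lifting with fewer than $c_0 2^d/d^{5/2}$ basis functions gives the same bound as ignoring the follower's objective, while $O(d^2 2^d)$ basis functions give any desired accuracy. Here $c_0>0$ is an absolute constant. On the same trees with bounded distances we find two sharp rates. The best gap, as a share of the market, has order $(\log \ell)^{-1/2}$ for lifted supports with $\ell$ inequalities, where $d^2\le \ell\le e^{c_0d}$. It has order $(\log k)^{-2}$ for $k$ basis functions and arbitrary convex lifted supports, where $d^3\le k\le \exp(c_0d^{1/4})$. No complexity-theoretic assumptions are used.

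**Key words.** bilevel programming, stochastic programming, decision rules, liftings, non-negative rank

## 1. Introduction.

We consider bilevel programs in which a *leader* commits to a decision $x\in\mathcal X\subseteq\{0,1\}^d$ before a random vector $\xi$ with distribution $\mathbb P$ is observed. A *follower* then picks an element of
$$Y^*(x,\xi)=\operatorname*{argmin}_{y\in\mathbb R^n}\{c(\xi)^\top y: Ay\le b_x(\xi)\},$$
where $A\in\mathbb R^{m\times n}$. Depending on how the follower breaks ties, the leader faces the *optimistic* or the *pessimistic* problem
$$\min_{x\in\mathcal X}\ q^\top x+\mathbb E\Big[\min_{y\in Y^*(x,\xi)}v(\xi)^\top y\Big],\tag{$\mathcal O$}$$
$$\min_{x\in\mathcal X}\ q^\top x+\mathbb E\Big[\max_{y\in Y^*(x,\xi)}v(\xi)^\top y\Big].\tag{$\mathcal P$}$$

Yanıkoğlu and Kuhn [18] use linear decision rules to derive mixed-integer linear programs (MILPs) that bound $\mathcal O$ from below and $\mathcal P$ from above. Both bounds can be tightened by a *lifting*, which replaces $\xi$ with $k$ basis functions of $\xi$ and encloses their range in a polytope with $\ell$ inequalities. In the facility location experiments of [18], one breakpoint per demand lowers the largest median gap from about 70% to about 15%. We study how far this improvement can be continued.

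The lower bound has a feature with no single-level counterpart. It accepts as optimal every policy that costs the follower no more than his best decision rule. The leader can exploit this tolerance, so the minimization over $x$ favors decisions at which the rules perform badly.

**Example 1.** *Let $\xi$ be uniform on $[-1,1]$ and $x\in\{0,1\}$. The follower minimizes $4y_1+y_2$ over $y\in[0,1]^2$ subject to $y_1\ge x\xi$, and the leader minimizes $-\mathbb E[y_2]$. The follower always sets $y_2=0$, so the leader's cost is $0$. For $x=0$, linear decision rules are exact. For $x=1$, the best linear rule $y_1=(1+\xi)/2$ costs the follower $2$, whereas the optimal policy $y_1=\max\{\xi,0\}$ costs him $1$. The difference pays for $y_2=1$. The lower bound therefore selects $x=1$ and equals $-1$, as if the follower had no objective.*

Two breakpoints near the origin make the error in Example 1 arbitrarily small. In general, however, one lifting must serve up to $2^d$ leader decisions at once.

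Primal and dual decision rule bounds for single-level problems are developed in [13] and extended to polynomial rules in [1] and to liftings in [9]. A distributionally robust variant of $\mathcal P$ is treated in [11]. Known negative results concern particular classes of rules in robust optimization, such as affine rules [4], piecewise static rules [8] and the piecewise affine liftings of [9], for which see [17]. The #P-hardness of stochastic programming [12] concerns very high accuracy, and it does not restrict a lifting whose moments are supplied for free. For distributionally robust problems with a *convex* first stage, Qi and Yang [15] show that the optimal value is preserved by no more pieces of the recourse function than the master problem has variables. We know of no earlier lower bound that covers all liftings tailored to a given bilevel instance.

In this paper we prove such bounds, together with matching constructions, for the market entrant model of [18, §7]. Our instances have $d=2N+1$ candidate stores and integer distances of at most $4\kappa$, where $\kappa$ is a parameter. Their optimal value is $0$, and ignoring the follower's objective gives the trivial bound $-N$. The following statements hold for large even $N$.

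- If $\kappa\ge44N^{3/2}$, every lifting with fewer than $4^N/(2000N^{5/2})$ basis functions returns exactly the trivial bound. Conversely, $O(N^24^N)$ basis functions give any desired accuracy (Theorem 4.1).
- For $N^2\le\ell\le e^{c_0N}$, the smallest gap attainable with $\ell$ inequalities has order $N\min\{1,\kappa/\sqrt{\log\ell}\}$. Distances $O(\log N)$ already make every lifting of polynomial size return the trivial bound (Theorem 5.1 and Corollary 6.2).
- For $N^3\le k\le\exp(c_0N^{1/4})$, the smallest gap attainable with $k$ basis functions and an arbitrary convex lifted support has order $N\min\{1,\kappa/\log^2k\}$ (Theorem 6.1 and Corollary 6.2).

Several tools come from other fields. The passage from inequalities to non-negative factorizations follows Yannakakis [19], and the orthogonality argument of Section 4 is classical in approximation theory; see [2]. The matrices of Section 5 are related to the Gap-Hamming problem [6], and we study them through the XOR-fibers of [10]. The main step applies Beckner's inequality [3] to a bilinear form at an imaginary argument, a device that Chang et al. [7] use to prove correlation inequalities. Section 6 adapts Razborov's combination of trace norms and polynomials [16] and the sampling of monomials from [5].

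Section 2 recalls the bounds and gives general positive results. Section 3 introduces the instances. Section 4 proves the exponential threshold, and Sections 5 and 6 establish the two rates.

**Notation.** We write $t^+=\max\{t,0\}$ and $\mathrm i=\sqrt{-1}$, and $\log$ is the natural logarithm. The norms $\|\cdot\|_p$ of functions refer to $\mathbb P$ or, on finite sets, to the uniform distribution. The space of square-integrable policies is $\mathcal L^2_n$. We usually suppress the argument $\xi$. Constants hidden by $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and $c_0>0$ is a sufficiently small absolute constant.

## 2. Preliminary Results and Assumptions.

We work in the setting of [18] with bounded uncertainty.

**Assumption 1** (Linearity and Boundedness). *The support $\Xi$ of $\mathbb P$ is a full-dimensional polytope. The functions $c$, $v$ and $b_x$ are affine in $\xi$. The follower's feasible set is non-empty and bounded for all $x\in\mathcal X$ and $\xi\in\Xi$.*

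It is convenient to describe liftings without coordinates.

**Definition 1** (Lifting). *A lifting is a pair $(\mathcal F,\mathcal K)$. Here $\mathcal F$ is a finite-dimensional space of square-integrable functions on $\Xi$ that contains the affine functions. The set $\mathcal K\subseteq\mathcal F$ is a convex cone of non-negative functions that contains all affine functions non-negative on $\Xi$. The **dimension** of the lifting is $\dim\mathcal F$. Its **size** is the least number of generators of $\mathcal K$, which may be infinite.*

A lifting operator $L$ with lifted support $\Xi'$, as in [18, §5], gives such a pair. The components of $L$ span $\mathcal F$, and $\mathcal K$ consists of the functions $w^\top L(\xi)$ with $w^\top\xi'\ge0$ on $\Xi'$. By Farkas' lemma, the size is at most the number of inequalities describing $\Xi'$. Definition 1 also admits discontinuous basis functions and non-polyhedral lifted supports, including the exact convex hull of $L(\Xi)$. Our negative results hold in this generality.

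Our positive results use only liftings allowed in [18]. Given Lipschitz functions $w_1,\dots,w_t\ge0$ on $\Xi$, let $\mathcal F$ be spanned by them and the affine functions. Let $\mathcal K$ be generated by the $w_j$, the functions $\max_\Xi w_j-w_j$ and the non-negative affine functions. We call this the lifting *generated by* $w_1,\dots,w_t$. If $L$ is a basis of $\mathcal F$ that starts with $(1,\xi)$, then the generators of $\mathcal K$ define a polytope $\Xi'$ that contains $L(\Xi)$ and projects onto $\Xi$, as [18, §5] requires.

For a given lifting, the follower's best decision rule costs
$$z^u(x)=\inf\{\mathbb E[c^\top y]:\ y\in\mathcal F^n,\ b_x-Ay\in\mathcal K^m\}.\tag{2.1}$$
The lower bound of [18] is $\min\mathcal{LO}^l=\min_{x\in\mathcal X}f^l(x)$, where
$$\begin{aligned}f^l(x)=\inf_{y\in\mathcal L^2_n}\quad&q^\top x+\mathbb E[v^\top y]\\ \text{s.t.}\quad&\mathbb E[c^\top y]\le z^u(x),\qquad \mathbb E[w\,(b_x-Ay)]\ge0\quad\forall w\in\mathcal K.\end{aligned}\tag{2.2}$$
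This is the lifted form of [18, (4.10)] with the follower's optimal value replaced by $z^u(x)$, which is the problem that their MILP encodes. There $y$ ranges over $\mathcal F^n$. This makes no difference, because projecting $y$ orthogonally onto $\mathcal F^n$ changes none of the expectations in (2.2). The upper bound, obtained from [18, (4.4)], is
$$\begin{aligned}\min\mathcal{LP}^u=\inf\quad&q^\top x+\mathbb E[b_x^\top p+c^\top y]\\ \text{s.t.}\quad&x\in\mathcal X,\quad\lambda\ge0,\quad p\in\mathcal K^m,\quad y\in\mathcal F^n,\\ &A^\top p+\lambda c=v,\qquad\lambda b_x-Ay\in\mathcal K^m.\end{aligned}\tag{2.3}$$

**Proposition 2.1** (Tailored Liftings). *Let Assumption 1 hold, and let $\varepsilon>0$.*

*(i) Some lifting generated by $2m$ functions satisfies $\min\mathcal{LP}^u\le\min\mathcal P+\varepsilon$.*

*(ii) Some lifting generated by $2m|\mathcal X|$ functions satisfies $\min\mathcal{LO}^l\ge\min\mathcal O-\varepsilon$.*

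The proof uses standard penalty and interpolation arguments and is given in Appendix A. By (i), the upper bound never needs a large lifting, although a good one may be hard to find. The lifting in (ii) devotes separate basis functions to each leader decision. We will see that this enumeration is essentially unavoidable.

## 3. A Facility Location Problem on a Tree.

Fix an even integer $N\ge2$ and an integer $\kappa\ge1$. A road network connects $2N$ towns $j\in J=\{1,\dots,2N\}$, a hub $\mathrm H$, a city $\mathrm C$ and a suburb $\mathrm S$. Each town is joined to the hub by a road of length $2\kappa$. A road of length $\kappa$ joins the hub to the city, and a road of length $1$ joins the city to the suburb. We write $c_{ij}$ for the road distance between locations $i$ and $j$.

The town demands $\xi_j$ are independent and uniform on $[1,3]$. The city has the constant demand $\xi_{\mathrm C}=N$. The hub and the suburb have no demand and receive no shipments. The incumbent owns stores with capacities $b_{\mathrm H}=2N$ and $b_{\mathrm C}=7N$. The entrant chooses $x\in\mathcal X=\{0,1\}^{J\cup\{\mathrm S\}}$, which creates the capacities $b_j=3x_j$ in the towns and $b_{\mathrm S}=Nx_{\mathrm S}$ in the suburb. The customers solve
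$$\min_{y\ge0}\Big\{\sum_{i,j}c_{ij}y_{ij}:\ \sum_iy_{ij}\ge\xi_j\ \ \forall j\in J\cup\{\mathrm C\},\quad\sum_jy_{ij}\le b_i\ \ \forall i\Big\}.\tag{3.1}$$
Opening stores is free. The entrant earns a unit margin in the suburb and none in the towns, so she minimizes $-\mathbb E[R(y)]$ with $R(y)=\sum_jy_{\mathrm Sj}$. Assumption 1 holds because the city store can meet all demand.

We denote the set of towns without a store, their total demand, and its excess over the capacity of the hub by
$$U=\{j\in J:x_j=0\},\qquad D_x=\sum_{j\in U}\xi_j,\qquad T_x=D_x-2N.$$
The *gap* of a lifting is $\Delta=\min\mathcal O-\min\mathcal{LO}^l$.

**Proposition 3.1.** *The optimal value of (3.1) is $2\kappa D_x+\kappa T_x^+$, and $\min\mathcal O=\min\mathcal P=0$. Every lifting satisfies $\min\mathcal{LP}^u=0$ and $0\le\Delta\le N$.*

*Proof.* Take numbers $o_j\in[0,\xi_j]$, $j\in U$, with $\sum_{j\in U}o_j\ge T_x$, and consider the flow whose only non-zero entries are
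$$y_{\mathrm Cj}=o_j,\quad y_{\mathrm Hj}=\xi_j-o_j\quad(j\in U),\qquad y_{jj}=\xi_j\quad(j\in(J\setminus U)\cup\{\mathrm C\}).\tag{3.2}$$
It is feasible and costs $2\kappa D_x+\kappa\sum_jo_j$. The choice $o_j=\xi_jT_x^+/D_x$ gives the claimed value.

For the converse, fix $\rho\in\{0,1\}$. Set $\mu_j=(2+\rho)\kappa$ and $\nu_j=3\kappa$ for $j\in U$, set $\nu_{\mathrm H}=\rho\kappa$, and let all other $\mu_j$ and $\nu_i$ vanish. The reduced costs $\bar c_{ij}=c_{ij}-\mathbf 1_{\{i=\mathrm S\}}-\mu_j+\nu_i$ are non-negative. Indeed, for $j\in U$ they equal $0$ if $i=\mathrm H$, equal $(1-\rho)\kappa$ if $i\in\{\mathrm C,\mathrm S,j\}$, and are at least $\kappa$ otherwise. For $j\notin U$ it suffices to note that $c_{\mathrm Sj}\ge1$. Every vector $y$ satisfies
$$c^\top y-R(y)-2\kappa D_x-\rho\kappa T_x=\sum_{i,j}\bar c_{ij}y_{ij}+\sum_j\mu_j\Big(\sum_iy_{ij}-\xi_j\Big)+\sum_i\nu_i\Big(b_i-\sum_jy_{ij}\Big).\tag{3.3}$$
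Choosing $\rho=\mathbf 1_{\{T_x>0\}}$ shows that a feasible flow costs at least $2\kappa D_x+\kappa T_x^++R(y)$. This proves the formula for the optimal value and shows that $R(y)=0$ for all optimal flows.

In (2.3), the value $0$ is attained with $\lambda=0$, $y=0$ and unit multipliers on the constraints $y_{\mathrm Sj}\ge0$. Finally, taking $w=1$ in (2.2) gives $\mathbb E[R(y)]\le N$. ∎

Thus $\Delta$ is the entire gap between the two bounds. Ignoring the follower's objective yields the bound $-N$, because the suburb could serve the whole city. A lifting with $\Delta=N$ therefore gains nothing from that objective.

The next result reduces the study of $\Delta$ to the one-sided approximation of $T_x^+$. We call $g$ a *majorant for $x$* if
$$g\in\mathcal K,\qquad g-T_x\in\mathcal K,\qquad g\le14N.$$
The constant $4N$ is a majorant, and every majorant satisfies $g\ge T_x^+$. Let $\delta(x)$ be the infimum of $\mathbb E[g-T_x^+]$ over all majorants for $x$.

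**Proposition 3.2.** *The following hold for every lifting.*

*(i) $\Delta\ge\min\{N,\ \kappa\max_x\delta(x)\}$.*

*(ii) Fix $x$, and suppose that the functions $o_j$ and $\xi_j-o_j$, $j\in U$, as well as $\sum_{j\in U}o_j-T_x$, belong to $\mathcal K$. Then*
$$-f^l(x)\le\kappa\Big(\mathbb E\Big[\sum_{j\in U}o_j\Big]-(\mathbb E[T_x])^+\Big).$$

*Proof.* (i) As $\delta(x)$ does not depend on $x_{\mathrm S}$, let $x_{\mathrm S}=1$. Take any $y$ feasible in (2.1) and set $g=\sum_{j\in U}\sum_{i\ne\mathrm H}y_{ij}$. Then $g\in\mathcal K$, and $g\le\sum_{i\ne\mathrm H}b_i\le14N$. Moreover,
$$g-T_x=\sum_{j\in U}\Big(\sum_iy_{ij}-\xi_j\Big)+\Big(2N-\sum_jy_{\mathrm Hj}\Big)+\sum_{j\notin U}y_{\mathrm Hj}\in\mathcal K.$$
Hence $g$ is a majorant. For $j\in U$ we have $y_{jj}=0$, and all other stores except the hub are at distance at least $3\kappa$ from $j$. Thus $c^\top y\ge2\kappa D_x+\kappa g$, and $z^u(x)$ exceeds the follower's optimal expected cost by at least $\kappa\delta(x)$.

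Now take the optimal flow from the previous proof and let the suburb supply $t=\min\{N,\kappa\delta(x)\}$ units of the city's demand. This policy is feasible for every $\xi$ and raises the follower's cost by $t$. It is therefore feasible in (2.2), with objective value $-t$.

(ii) The flow (3.2) is feasible in (2.1). Its slack at the hub is $\sum_jo_j-T_x$, its slack at the city store is $(6N-D_x)+\sum_{j\in U}(\xi_j-o_j)$, and the remaining demand and capacity slacks are non-negative affine functions. Hence $z^u(x)\le\mathbb E[2\kappa D_x+\kappa\sum_jo_j]$. If $y$ is feasible in (2.2), then all its slacks have non-negative expectations. The claim follows by taking expectations in (3.3) with the constant $\rho=\mathbf 1_{\{\mathbb E[T_x]>0\}}$. ∎

**Remark 1.** *The difficulty comes from the conflict between the two objectives. If $v=c$, linear decision rules solve these instances exactly, because opening all town stores gives cost $0$ with the linear flow (3.2), and the lower bound is non-negative. The ties among the leader's decisions are not essential. Opening costs that total at most $N/4$ change $\Delta$ by at most $N/2$.*

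## 4. An Exponential Threshold for the Number of Basis Functions.

We first show that Proposition 2.1(ii) is optimal up to a polynomial factor, even if one asks for an arbitrarily small improvement over the trivial bound. Recall that $|\mathcal X|=2\cdot4^N$.

**Theorem 4.1.** *If $\kappa\ge44N^{3/2}$, then every lifting of dimension $k<4^N/(2000N^{5/2})$ has $\Delta=N$. For all $\kappa$ and $\varepsilon>0$, some lifting of dimension and size $O(N^24^N)$ has $\Delta\le\varepsilon$.*

*Proof.* The second claim follows from Proposition 2.1(ii) because $m=O(N^2)$.

For the first claim, let $\mathcal X_0$ be the set of decisions with $x_{\mathrm S}=1$ and $|U|=N$. It has $\binom{2N}{N}\ge4^N/(2\sqrt N)$ elements. For $x\in\mathcal X_0$, the variable $T_x=\sum_{j\in U}(\xi_j-2)$ is symmetric, has variance $N/3$, and has the characteristic function $\varphi(s)=(\sin s/s)^N\ge0$. Set $\chi_x=\cos(\pi T_x)$. As $\sin s/s$ vanishes at all non-zero multiples of $\pi$, we have
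$$\mathbb E[\chi_x\chi_{x'}]=\tfrac12\mathbb E\big[\cos\pi(T_x-T_{x'})+\cos\pi(T_x+T_{x'})\big]=\tfrac12\mathbf 1_{\{x=x'\}}$$
for $x,x'\in\mathcal X_0$. Let $\Pi$ be the orthogonal projection onto $\mathcal F$. Applying Bessel's inequality to each element of an orthonormal basis of $\mathcal F$ gives
$$\sum_{x\in\mathcal X_0}\|\Pi\chi_x\|_2^2\le k/2.\tag{4.1}$$

Next we show that $T_x^+$ is correlated with $\chi_x$. By symmetry, $\mathbb E[T_x^+\chi_x]=\frac12\mathbb E[|T_x|\chi_x]$. The formula $|t|=\frac1\pi\int_{\mathbb R}(1-\cos st)s^{-2}\,ds$, Fubini's theorem and $\varphi(\pi)=0$ yield
$$-\mathbb E[T_x^+\chi_x]=\frac1{2\pi}\int_{\mathbb R}\frac{\varphi(\pi+s)+\varphi(\pi-s)}{2s^2}\,ds=\frac1{2\pi}\int_{\mathbb R}\frac{\varphi(s)}{(s-\pi)^2}\,ds.$$
For $0\le s\le\sqrt{3/N}$ we have $\varphi(\pm s)\ge1-Ns^2/6$ and $(s-\pi)^{-2}+(s+\pi)^{-2}\ge2\pi^{-2}$. As the integrand is non-negative everywhere,
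$$-\mathbb E[T_x^+\chi_x]\ge\frac1{\pi^3}\cdot\frac56\sqrt{\frac3N}\ge\frac1{22\sqrt N}.\tag{4.2}$$

Suppose that $x\in\mathcal X_0$ satisfies $\delta(x)<1/(44\sqrt N)$, and choose a majorant $g$ with $\mathbb E[g-T_x^+]<1/(44\sqrt N)$. By (4.2), $|\mathbb E[g\chi_x]|\ge1/(44\sqrt N)$. Since $0\le g-T_x^+\le14N$, we also have
$$\|g\|_2\le\|T_x^+\|_2+\|g-T_x^+\|_2\le\sqrt{N/6}+\big(14\sqrt N/44\big)^{1/2}\le\sqrt N.$$
As $g\in\mathcal F$, it follows that $\|\Pi\chi_x\|_2\ge1/(44N)$. By (4.1), this can happen for at most $968N^2k<|\mathcal X_0|$ decisions. Some $x$ therefore has $\delta(x)\ge1/(44\sqrt N)$, and Proposition 3.2(i) gives $\Delta=N$. ∎

**Remark 2.** *One might use different liftings on different parts of $\mathcal X$, for instance at the leaves of a branch-and-bound tree. Adding up their spaces and cones gives one lifting whose bound (2.2) is at least as strong at every $x$. All lower bounds in this paper therefore apply to the total dimension and the total size of such a collection.*

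## 5. Sharp Bounds in the Number of Inequalities.

The MILPs also grow with the number of inequalities describing the lifted support. This resource is limiting even for short distances.

**Theorem 5.1.**

*(i) If $\log(90\ell)\le N/144$, then every lifting of size at most $\ell$ satisfies*
$$\Delta\ge N\min\Big\{1,\ \frac{\kappa}{40\sqrt{\log(90\ell)}}\Big\}.$$

*(ii) For every integer $1\le s\le2N$, some lifting of size at most $10N2^s$ satisfies $\Delta\le2\kappa N/\sqrt s$.*

We begin with a symmetrization that will be used again in Section 6. Group the towns into the pairs $\{2i-1,2i\}$, $i=1,\dots,N$. For $\sigma\in\{-1,1\}^N$, let $x(\sigma)$ open the suburb store and one store in each pair. The town left without a store is $2i-1$ if $\sigma_i=1$ and $2i$ otherwise. Fix an arbitrary majorant $g_\sigma$ for each $x(\sigma)$, and set
$$\gamma=2^{-N}\sum_\sigma\mathbb E[g_\sigma]>0.$$
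Since $\mathbb E[T^+_{x(\sigma)}]\le\frac12\sqrt{N/3}$, any bound $\gamma\ge\gamma_0$ that holds for all choices of majorants implies
$$\max_x\delta(x)\ge\gamma_0-0.3\sqrt N.\tag{5.1}$$

For $\tau\in\{-1,1\}^N$, obtain $\xi^\tau$ from $\xi$ by reordering each pair so that the larger demand is at town $2i-1$ if $\tau_i=1$ and at town $2i$ otherwise. If $\tau$ is uniform and independent of $\xi$, then $\xi^\tau$ has distribution $\mathbb P$. For each fixed $\xi$, define the matrices
$$G(\sigma,\tau)=g_\sigma(\xi^\tau),\qquad G'(\sigma,\tau)=(g_\sigma-T_{x(\sigma)})(\xi^\tau).$$
Their entries lie in $[0,15N]$, and
$$G(\sigma,\tau)-G'(\sigma,\tau)=a_0+\sum_{i=1}^Na_i\sigma_i\tau_i,$$
where $a_0=\frac12\sum_{j\in J}\xi_j-2N$ has mean $0$ and $a_i=\frac12|\xi_{2i-1}-\xi_{2i}|$ has mean $\frac13$. To any matrix $G$ indexed by $(\sigma,\tau)$ we assign the polynomial
$$\Phi_G(z)=4^{-N}\sum_{\sigma,\tau}G(\sigma,\tau)\prod_{i=1}^N(1+z\sigma_i\tau_i).$$
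Then $\Phi_G(z)-\Phi_{G'}(z)=a_0+z\sum_{i=1}^Na_i$. Averaging over $\xi$ gives
$$\mathbb E[\Phi_G(z)]-\mathbb E[\Phi_{G'}(z)]=\frac{Nz}3\quad\forall z\in\mathbb C,\qquad\mathbb E[\Phi_G(0)]=\mathbb E[\Phi_{G'}(0)]=\gamma.\tag{5.2}$$

We will evaluate (5.2) on the imaginary axis. Every function on $\{-1,1\}^N$ has an expansion $f(\sigma)=\sum_I\hat f(I)\sigma^I$, where $I\subseteq\{1,\dots,N\}$ and $\sigma^I=\prod_{i\in I}\sigma_i$. Beckner's inequality [3], stated in this form in [7, Theorem 2.2], asserts that
$$\Big\|\sum_I(\mathrm i\theta)^{|I|}\hat f(I)\sigma^I\Big\|_{p/(p-1)}\le\|f\|_p\qquad\text{for }0<\theta\le1,\quad p=1+\theta^2.\tag{5.3}$$

**Lemma 5.2.** *Let $0<\theta\le1$ and $p=1+\theta^2$. If $G$ is a sum of $\ell$ non-negative matrices of rank at most one, then $|\Phi_G(\mathrm i\theta)|\le\ell^{1-1/p}\|G\|_p$.*

*Proof.* Write $G=\sum_tG_t$ with $G_t(\sigma,\tau)=\alpha_t(\sigma)\beta_t(\tau)\ge0$. Expanding the product gives $\Phi_{G_t}(z)=\sum_Iz^{|I|}\hat\alpha_t(I)\hat\beta_t(I)$. Parseval's identity, Hölder's inequality and (5.3) then show that
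$$|\Phi_{G_t}(\mathrm i\theta)|\le\|\alpha_t\|_p\|\beta_t\|_p=\|G_t\|_p.$$
Moreover, $\sum_t\|G_t\|_p\le\ell^{1-1/p}\big(\sum_t\|G_t\|_p^p\big)^{1/p}$. The claim follows because non-negativity implies $\sum_tG_t^p\le G^p$ entrywise. ∎

*Proof of Theorem 5.1.* (i) Let $w_1,\dots,w_\ell$ generate $\mathcal K$. As $g_\sigma\in\mathcal K$, we have $G(\sigma,\tau)=\sum_t\alpha_t(\sigma)w_t(\xi^\tau)$ with $\alpha_t\ge0$. Thus Lemma 5.2 applies to $G$, and for the same reason to $G'$. The bound on the entries gives $\|G\|_p^p\le(15N)^{p-1}\Phi_G(0)$, and likewise for $G'$. By (5.2) with $z=\mathrm i\theta$ and Jensen's inequality,
$$\frac{\theta N}3\le2(15N\ell)^{1-1/p}\gamma^{1/p},\qquad\text{that is,}\qquad\gamma\ge\frac{\theta N}6\Big(\frac\theta{90\ell}\Big)^{\theta^2}.$$
Choose $\theta=1/\sqrt{\log(90\ell)}$. Then $(90\ell)^{-\theta^2}=e^{-1}$ and $\theta^{\theta^2}\ge e^{-1/(2e)}$, so $\gamma\ge\theta N/20$. The hypothesis on $\ell$ says that $\theta N/40\ge0.3\sqrt N$. Hence (5.1) gives $\max_x\delta(x)\ge\theta N/40$, and Proposition 3.2(i) applies.

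(ii) We use the rounding behind the Edmundson–Madansky bound [14]. Given $\xi$, round the town demands independently to $\eta_j\in\{1,3\}$ so that $\mathbb E[\eta_j\mid\xi]=\xi_j$. For a function $f$ on $\{1,3\}^J$, let $\operatorname{ml}(f)(\xi)=\mathbb E[f(\eta)\mid\xi]$ be its multilinear extension. The operator $\operatorname{ml}$ is linear, preserves non-negativity and fixes affine functions. Also, $\mathbb E[\operatorname{ml}(f)]$ is the mean of $f$ under the uniform distribution.

Split $J$ into at most $4N/s$ blocks of at most $s$ towns. Consider the lifting generated by the functions $\operatorname{ml}(\mathbf 1_{\{\eta_B=\zeta\}})$, where $B$ is a block and $\zeta\in\{1,3\}^B$. Its size is at most $8N2^s+4N\le10N2^s$. Its cone contains $\operatorname{ml}(f)$ whenever $f\ge0$ depends on a single block.

Fix $x$. If $U=\emptyset$, then Proposition 3.2(ii) gives $f^l(x)\ge0$. Otherwise, define
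$$D_B=\sum_{j\in U\cap B}\eta_j,\qquad b_B=\frac{2N|U\cap B|}{|U|},\qquad o_j=\operatorname{ml}\big(\eta_j(1-b_B/D_B)^+\big)\quad(j\in U\cap B).$$
The functions $o_j$ and $\xi_j-o_j$ belong to $\mathcal K$, and so does $\sum_jo_j-T_x=\sum_B\operatorname{ml}((b_B-D_B)^+)$. As $D_B$ has variance at most $s$,
$$\mathbb E\Big[\sum_jo_j\Big]=\sum_B\mathbb E[(D_B-b_B)^+]\le\sum_B\Big(\frac{|U\cap B|}{|U|}(\mathbb E[T_x])^++\frac{\sqrt s}2\Big)\le(\mathbb E[T_x])^++\frac{2N}{\sqrt s}.$$
Proposition 3.2(ii) completes the proof. ∎

For $\kappa=\lceil\log N\rceil$ and large $N$, assertion (i) shows that every lifting of size at most $\frac1{90}N^{(\log N)/1600}$ has $\Delta=N$. Logarithmic distances thus suffice to defeat all liftings of polynomial size.

## 6. Extension to Arbitrary Convex Lifted Supports.

One could replace the polytope $\Xi'$ with a semidefinite outer approximation or with the exact convex hull of $L(\Xi)$. We now count only basis functions. The rate improves, but it remains logarithmic.

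**Theorem 6.1.**

*(i) If $r=\lceil\log_2k\rceil\le N^{1/4}/114$, then every lifting of dimension at most $k$ satisfies*
$$\Delta\ge N\min\Big\{1,\ \frac{\kappa}{43200\,r^2}\Big\}.$$

*(ii) For every real $r$ with $7\le r\le N^{1/4}$, some lifting of finite size and of dimension at most $N^2e^{14r}$ satisfies $\Delta\le25\kappa N/r^2$.*

*Proof.* (i) Note that $r\ge3$ because $k\ge2N+1$. The matrix $G$ of Section 5 has rank at most $k$, as all $g_\sigma$ lie in $\mathcal F$. The matrix of its Fourier coefficients
$$\hat G(I,I')=4^{-N}\sum_{\sigma,\tau}G(\sigma,\tau)\sigma^I\tau^{I'}$$
has the same rank and has Frobenius norm $\|G\|_2\le15N$. Its trace norm, which bounds $\sum_I|\hat G(I,I)|$, is therefore at most $15N\sqrt k$. Since $\Phi_G(z)=\sum_Iz^{|I|}\hat G(I,I)$, the absolute values of the coefficients of the polynomial $\Psi(z)=\mathbb E[\Phi_G(z)]$ sum to at most $15N\sqrt k$.

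For $z\in[-1,1]$, the product $\prod_i(1+z\sigma_i\tau_i)$ is a probability density. Together with (5.2), this gives
$$(Nz/3)^+\le\Psi(z)\le15N\quad\forall z\in[-1,1],\qquad\Psi(0)=\gamma.\tag{6.1}$$
Let $P$ consist of the terms of $\Psi$ of degree at most $r$. For $|z|\le\frac12$,
$$|\Psi(z)-P(z)|\le15N\,2^{r/2}|z|^{r+1}\le15Nz^2.$$
Hence $Q(\phi)=P(\frac12\sin\phi)$ is a trigonometric polynomial of degree at most $r$ with $|Q|\le30N$. Bernstein's inequality $\|Q'\|_\infty\le r\|Q\|_\infty$, applied twice, gives $|Q''|\le30Nr^2$.

Set $t=12\gamma/N$, and suppose first that $t\le\frac12$. Using (6.1) and $\arcsin(2t)\le\pi t$, we find
$$2\gamma\le\Psi(t)+\Psi(-t)-2\Psi(0)\le30Nr^2\pi^2t^2+30Nt^2\le300Nr^2t^2=\frac{43200\,r^2\gamma^2}N.$$
Thus $\gamma\ge N/(21600r^2)$. This also holds if $t>\frac12$, since then $\gamma>N/24$. The hypothesis on $r$ implies that $N/(43200r^2)\ge0.3\sqrt N$. The claim follows from (5.1) and Proposition 3.2(i).

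(ii) We keep the notation $\eta$ and $\operatorname{ml}$ from Section 5. If $3|U|\le2N$, then $T_x\le0$, and Proposition 3.2(ii) with $o_j=0$ gives $f^l(x)\ge0$. For the other decisions, set
$$\beta=\frac{2N}{|U|}\in[1,3),\qquad u=\frac1{|U|}\sum_{j\in U}(\eta_j-2)\in[-1,1],\qquad\psi(u)=\Big(1-\frac\beta{2+u}\Big)^+.$$
Then $T_x^+(\eta)=D_x(\eta)\psi(u)$. The function $\psi$ is non-decreasing, and $\psi(0)\le\frac12$. Treating $\beta\le2$ and $\beta>2$ separately shows that
$$\psi(u)-\psi(0)\le\frac u{2+u}\le\min\Big\{\frac u2,\frac13\Big\}\qquad\forall u\in[0,1].$$

We first bound $\psi$ by an entire function. Let $h(t)=1-(\sin t/t)^2$, which satisfies $0\le h(t)\le\min\{1,t^2/3\}$. For $|t|\ge3$ we have $h(t)\ge\frac89$. For $|t|\le3$ we have $h(t)\ge t^2/11$, because $0\le\sin t/t\le1-t^2/6+t^4/120\le1-t^2/11$. Since $\frac25\cdot\frac89\ge\frac13$ and $\frac2{55}r^2u^2+2r^{-2}\ge|u|/2$, we obtain
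$$\psi(u)\le\psi(0)+\tfrac25h(ru)+2r^{-2}\qquad\forall u\in[-1,1].\tag{6.2}$$

Next we approximate $h(ru)$ for all $U$ from one small set of monomials. Write $h(ru)=\sum_t\alpha_tu^t$, and set
$$Z=\sum_t|\alpha_t|3^t=\Big(\frac{\sinh3r}{3r}\Big)^2-1\le e^{6r}.$$
Draw a degree $t$ with probability $|\alpha_t|3^t/Z$, and draw $j_1,\dots,j_t$ independently and uniformly from $J$. Define
$$\omega(\eta)=\prod_{l=1}^t(\eta_{j_l}-2),\qquad\lambda_U=Z\operatorname{sign}(\alpha_t)\,(\beta/3)^t\,\mathbf 1_{\{j_1,\dots,j_t\in U\}}.$$
For fixed $U$ and $\eta$, the random variable $\lambda_U\omega(\eta)$ has mean $h(ru)$ and absolute value at most $Z$. The monomial $\omega$ does not depend on $U$.

Let $\tilde h_U(\eta)$ be the average of $\lambda_U\omega(\eta)$ over $M=\lceil8NZ^2r^4\rceil$ independent draws. By Hoeffding's inequality, $|\tilde h_U(\eta)-h(ru)|>r^{-2}$ has probability at most $2e^{-4N}$. There are at most $2^{4N}$ pairs $(U,\eta)$, and $2(2/e)^{4N}<1$. We can thus fix draws, with monomials $\omega_1,\dots,\omega_M$, for which the error is at most $r^{-2}$ for all pairs.

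Set $f_U=\psi(0)+\frac25\tilde h_U+3r^{-2}$. By (6.2) and $r\ge7$,
$$\psi(u)\le f_U\le\psi(0)+\tfrac25h(ru)+4r^{-2}\le1.$$
Define $o_j=\operatorname{ml}(\eta_jf_U)$ for $j\in U$. The polynomials $o_j$, $\xi_j-o_j$ and $\sum_jo_j-T_x$ are then non-negative on $\Xi$. Take the lifting generated by all of them, for all $U$ under consideration. They lie in the span of the affine functions and the $2NM$ functions $\operatorname{ml}(\eta_j\omega_l)$. The dimension is therefore at most
$$2NM+2N+1\le21N^2r^4e^{12r}\le N^2e^{14r}.$$
Finally, we have $\mathbb E[D_x]\psi(0)=(\mathbb E[T_x])^+$, $D_x\le3|U|$ and $\mathbb E[u^2]=1/|U|$. Hence
$$\mathbb E\Big[\sum_jo_j\Big]-(\mathbb E[T_x])^+\le3|U|\Big(\frac{2r^2}{15|U|}+\frac4{r^2}\Big)\le\frac25r^2+\frac{24N}{r^2}\le\frac{25N}{r^2},$$
where the last step uses $r^4\le N$. Proposition 3.2(ii) completes the proof. ∎

**Corollary 6.2.** *The following hold for all sufficiently large even $N$, uniformly in $\kappa$.*

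*(i) For $N^2\le\ell\le e^{c_0N}$, the infimum of $\Delta$ over all liftings of size at most $\ell$ is $\Theta\big(N\min\{1,\kappa/\sqrt{\log\ell}\}\big)$.*

*(ii) For $N^3\le k\le\exp(c_0N^{1/4})$, the infimum of $\Delta$ over all liftings of dimension at most $k$ is $\Theta\big(N\min\{1,\kappa/\log^2k\}\big)$.*

*Proof.* The lower bounds are Theorems 5.1(i) and 6.1(i). For the upper bounds, combine $\Delta\le N$ with Theorem 5.1(ii) for $s=\lfloor\log_2(\ell/(10N))\rfloor=\Theta(\log\ell)$ and with Theorem 6.1(ii) for $r=\frac1{14}\log(k/N^2)=\Theta(\log k)$. ∎

The expected total demand is $5N$, so $\Delta/N$ measures the gap as a share of the market. Let $\kappa=1$ and $25/\sqrt N\le\varepsilon\le\frac12$. Up to factors polynomial in $N$, a gap of $\varepsilon N$ requires $\exp(\Theta(\varepsilon^{-1/2}))$ basis functions and $\exp(\Theta(\varepsilon^{-2}))$ inequalities. On these instances, describing the lifted support is therefore much more expensive than representing good decision rules.

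## 7. Conclusion.

The two decision rule bounds for stochastic bilevel programs respond very differently to lifting. Under bounded uncertainty, the upper bound can always be made accurate with $2m$ additional basis functions. The lower bound may stay at its trivial value until the number of basis functions is within a polynomial factor of the number of leader decisions. This happens for a transportation follower on a tree with independent demands and polynomially bounded integer data. With short distances, the best possible progress on these trees is logarithmic, and we have determined its order in both the number of inequalities and the number of basis functions.

These results limit the bounding scheme. They do not show that the instances are hard, since Proposition 3.1 solves them by hand. The constructions in Theorems 5.1(ii) and 6.1(ii) are specific to this family, and we have not optimized any constants. The policies that cause the gap in Proposition 3.2(i) are feasible in every scenario, so no tighter relaxation of the follower's constraints can remove them. A stronger scheme must change the optimality constraint $\mathbb E[c^\top y]\le z^u(x)$ itself. It would be interesting to know how much can be gained by imposing this constraint locally in $\xi$, and whether the threshold persists for Euclidean distances in the plane.

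## Appendix A. Proofs.

*Proof of Proposition 2.1.* Fix $x$. For an affine cost vector $a(\xi)$, linear programming duality gives
$$Z_a(\xi):=\min\{a^\top y:Ay\le b_x\}=\max\{-b_x^\top p:A^\top p=-a,\ p\ge0\}.$$
Both problems have optimal basic solutions $y(\xi)$ and $p(\xi)$. These are bounded on $\Xi$, because each is given by one of finitely many affine functions. The inequality $a(\xi)^\top y(\xi')\ge-b_x(\xi')^\top p(\xi)$ for $\xi,\xi'\in\Xi$ then shows that $Z_a$ is Lipschitz.

Triangulate $\Xi$ and interpolate the basic solutions at the nodes linearly. The constraints are jointly affine in $\xi$ and the decisions, so the interpolants are Lipschitz and feasible on all of $\Xi$. Their objective values converge uniformly to $Z_a$ as the mesh size tends to zero.

For $\lambda\ge0$, the quantity $Z_{\lambda c+v}-\lambda Z_c$ is the minimum of $v^\top y+\lambda(c^\top y-Z_c)$ over the vertices of the follower's feasible set. It is bounded uniformly in $\lambda$ and $\xi$, and it converges pointwise to $\min_{y\in Y^*(x,\xi)}v^\top y$ as $\lambda\to\infty$. By dominated convergence and the previous paragraph, there are $\lambda>0$ and Lipschitz functions $y$ and $p$ with
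$$Ay\le b_x,\quad p\ge0,\quad A^\top p=-(\lambda c+v),\qquad-\mathbb E[b_x^\top p+\lambda c^\top y]\ge\mathbb E\Big[\min_{y'\in Y^*(x,\xi)}v^\top y'\Big]-\varepsilon.\tag{A.1}$$

Consider any lifting whose cone contains the $2m$ components of $p$ and $b_x-Ay$. Boundedness of the feasible set implies that $A$ has full column rank, so $y\in\mathcal F^n$ and $z^u(x)\le\mathbb E[c^\top y]$. Every $y'$ feasible in (2.2) thus satisfies
$$\mathbb E[v^\top y']=-\mathbb E[p^\top Ay']-\lambda\mathbb E[c^\top y']\ge-\mathbb E[b_x^\top p+\lambda c^\top y].$$
Collecting these $2m$ functions for all $x\in\mathcal X$ proves (ii).

For (i), let $x$ be optimal in $\mathcal P$, and apply (A.1) with $-v$ in place of $v$. For the lifting generated by the resulting $2m$ functions, $(x,\lambda,p,\lambda y)$ is feasible in (2.3) with objective value at most $\min\mathcal P+\varepsilon$. ∎
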